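# Rank-based reduction of the high-dimensional single index model with Gaussian predictors to linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse single index model with an unknown nondecreasing link and an unknown noise distribution, both fixed as the sample size $n$ grows. The $p$ predictors are Gaussian, their unknown correlation matrix has eigenvalues bounded away from zero, and between one and $p_0$ of them affect the response. We give a polynomial-time procedure that uses only the predictors, the ranks of the responses and $p_0$, and returns $(1-o(1))n$ new observations. If $p_0\log(ep/p_0)=o(n)$, they are close in total variation to a sample from a Gaussian linear model with the true coefficient direction and a slightly randomized scale and noise level. The signal-to-noise ratio tends to the Fisher information of the original model. No smoothness or moment conditions are needed. Hence any model selection method has, on these observations, asymptotically the same false discovery rate and power as in that linear model. No transformation attains a larger ratio, even if the link and the noise are known. Under a smoothness condition and for $p_0\log(ep/p_0)=o(\sqrt n)$ we also reverse the reduction, up to an arbitrarily small fraction of the sample and a vanishing rescaling of the index. An example with Cauchy errors and $p\ge p_0^3$ shows that neither growth condition can be weakened.

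List of keywords: asymptotic equivalence, Fisher information, Lasso, model selection, ranks, single index model

## 1 Introduction

The sharpest results on high-dimensional model selection concern the Gaussian linear model
$$Y_i=a\,\beta'X_i+\sigma\zeta_i,\qquad \zeta_i\sim N(0,1),\quad i=1,\dots,n. \tag{1}$$
Here $X_i\in\mathbb R^p$ is a vector of predictors and $a,\sigma>0$. We normalize $\beta$ so that $\beta'X_i$ has variance one, and call $a^2/\sigma^2$ the signal-to-noise ratio. Exact control of the false discovery rate [1] and sharp minimax constants [24] are two results whose proofs use both linearity and normality. When these assumptions are doubtful, it is natural to work with the single index model
$$Y_i=g(\beta'X_i,\varepsilon_i),\qquad i=1,\dots,n, \tag{2}$$
where the link $g$ and the distribution of $\varepsilon_i$ are unknown. The aim is to find $T=\{j:\beta_j\ne0\}$.

Rejchel and Bogdan [23] studied RankLasso, which is Lasso applied to the centred ranks of the responses. They proved that its thresholded and weighted versions identify $T$ for increasing links and arbitrary noise, under a linearity condition on the predictors and with $n$ at least of order $p_0^2\log p$. Their work builds on the fact that, for Gaussian or elliptical predictors, least squares estimates a multiple of $\beta$ [5, 16]. For Gaussian predictors, several properties of Lasso have been carried over from (1) to (2), namely error bounds [22], exact asymptotic risk [25] and support recovery [21].

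These results leave two questions open. First, each estimator and each criterion needs its own proof, and dependence between ranks complicates every such proof. Can the whole theory of model (1) be transferred at once? Second, these methods treat nonlinearity as additional noise. The signal-to-noise ratio of linear regression on the ranks of a continuous response never exceeds $3/(\pi-3)\approx21.2$, however informative the data are (see Subsection 2.2). Is such a loss the price of not knowing the link and the noise?

We answer both questions for Gaussian predictors with an unknown correlation matrix whose eigenvalues are bounded away from zero. The link and the noise are fixed, $\mathcal I$ denotes the Fisher information about the index $\beta'X_i$, and $p_0$ is a known upper bound on $|T|$.

- If the link is nondecreasing, $\mathcal I>0$ and $p_0\log(ep/p_0)=o(n)$, one rank-based procedure turns the data into $(1-o(1))n$ observations from (1), up to a vanishing total variation error. The pair $(a,\sigma)$ is random and $a^2/\sigma^2\to\mathcal I$ (Theorem 1).
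- No procedure attains a larger ratio, even if it knows the link and the noise (Theorem 2).
- If the model is smooth and $p_0\log(ep/p_0)=o(\sqrt n)$, the reduction can essentially be reversed (Theorem 3).
- Both growth conditions are necessary in an example with Cauchy errors and $p\ge p_0^3$ (Theorem 4).

Model (1) is itself a case of (2), with $\mathcal I=a^2/\sigma^2$. Thus, in the range of Theorem 1, it is asymptotically the hardest monotone single index model with given Fisher information.

Adaptation to unknown noise is classical in fixed dimension [2]. Efficiency of particular estimators of the index is studied in [9, 26], and rates for monotone links and non-Gaussian predictors in [8]. Total variation comparisons of regression experiments go back to [6, 11], and computationally efficient ones appear in [4, 17]. These constructions use the form of the distributions involved. We know of no earlier total variation reduction that attains the Fisher information with unknown link and noise and $p\gg n$.

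Several of our tools are borrowed. The score function is estimated by score matching [7, 14]. Our pseudo-response contains the divergence correction used in approximate message passing [18, 19]. Random rotations were used for reductions in [4], and the hidden sparse direction in Section 3 is a device from [15]. The new point is that the divergence correction controls the whole distribution of the rotated sample, in any dimension, even when the initial estimator converges slowly.

Section 2 contains the procedure, the main results and a road map to their proofs. Section 3 treats Cauchy errors. The proofs are in the appendix.

## 2 The reduction and its properties

### 2.1 Assumptions and notation

Fix $\kappa>0$. Let $\Theta_n$ be the set of pairs $(\beta,H)$ such that $H$ is a $p\times p$ correlation matrix with smallest eigenvalue at least $\kappa$, the vector $\beta$ has at most $p_0$ nonzero coordinates, and $\beta'H\beta=1$. The numbers $p\ge2$ and $1\le p_0\le p$ may depend on $n$.

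**Assumption 1.** The pairs $(X_i,\varepsilon_i)$ in (2) are i.i.d., $X_1\sim N(0,H)$ is independent of $\varepsilon_1$, and $(\beta,H)\in\Theta_n$. The function $g$ and the distribution of $\varepsilon_1$ do not depend on $n$.

Let $F$ be the distribution function of $Y_1$. Put $Z_i=\beta'X_i$ and $U_i=F(Y_i)$. We allow ties. Note that $Y_i$ is almost surely a function of $U_i$.

**Assumption 2.** $\gamma=\mathbb E\,Z_1U_1>0$.

Assumption 2 holds whenever $g$ is nondecreasing in its first argument and $Y_1$ is not independent of $X_1$; compare [23, Theorem 1]. Indeed, $z\mapsto\mathbb EF(g(z,\varepsilon_1))$ is then nondecreasing and not constant. We use monotonicity in no other way.

We use the following notation:

- $r=r_n=p_0\log(ep/p_0)/n$, so that $r\ge1/n$;
- $|v|$ and $|v|_1$ are the Euclidean and $l_1$-norms, and $|v|_H^2=v'Hv$;
- $L_N(\beta,H,a,\sigma)$ is the law of $N$ independent observations from (1) with $X_i\sim N(0,H)$;
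- $L_N(\beta,H,\pi)$ is the mixture of these laws over $(a,\sigma)\sim\pi$;
- two sequences of laws are *close* if their total variation distance $d_{TV}$ tends to zero.

### 2.2 Fisher information of the index

Let $\mathcal D$ be the class of bounded functions $\psi(u,z)$ with bounded continuous partial derivatives up to order two. Write $\dot\psi=\partial\psi/\partial z$ and
$$\Lambda(\psi)=\mathbb E\big[Z_1\psi(U_1,Z_1)-\dot\psi(U_1,Z_1)\big],\qquad \|\psi\|^2=\mathbb E\,\psi^2(U_1,Z_1).$$
Following Huber's variational approach [13], we define
$$\mathcal I=\sup_{\psi\in\mathcal D}M(\psi),\qquad M(\psi)=2\Lambda(\psi)-\|\psi\|^2. \tag{3}$$
This definition needs no regularity, and $\mathcal I=\infty$ is allowed. If $\mathcal I<\infty$, then rescaling $\psi$ gives
$$\Lambda(\psi)^2\le\mathcal I\,\|\psi\|^2. \tag{4}$$
Taking $\psi(u,z)=\gamma u$ for $u\in[0,1]$ shows that $\mathcal I\ge\gamma^2$.

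The next condition is not needed in Theorems 1 and 2.

**Assumption 3.** The variable $g(z,\varepsilon_1)$ has a density $f(y|z)$ with respect to a $\sigma$-finite measure $\mu$. There are a function $S(y,z)$ and a constant $C$ such that, for all $z$ and $h$,
$$\int S^4(y,z)f(y|z)\,d\mu(y)\le Ce^{C|z|},$$
$$\Big\|\sqrt{f(\cdot|z+h)}-\big(1+\tfrac h2S(\cdot,z)\big)\sqrt{f(\cdot|z)}\Big\|_{L^2(\mu)}\le Ch^2e^{C(|z|+|h|)}.$$

Under Assumption 3, Gaussian integration by parts gives $\Lambda(\psi)=\mathbb E[\psi(U_1,Z_1)S(Y_1,Z_1)]$. Since $\mathcal D$ is dense in $L^2$, we obtain the usual formula $\mathcal I=\mathbb ES^2(Y_1,Z_1)$. The assumption holds, for instance, if $Y_i=g_1(Z_i)+\varepsilon_i$, the errors are standard Cauchy and the first two derivatives of $g_1$ grow at most exponentially. Then $\mathcal I=\mathbb E\,g_1'(Z_1)^2/2$.

For comparison, suppose that $F$ is continuous. The regression of $U_1-1/2$ on $Z_1$, which underlies RankLasso, has signal-to-noise ratio $\gamma^2/(1/12-\gamma^2)$. By the rearrangement inequality $\gamma\le\mathbb EZ_1\Phi(Z_1)=1/(2\sqrt\pi)$, so this ratio is at most $3/(\pi-3)$. In Scenario 1 of [23], with twenty coefficients equal to 3, we have $\mathcal I=90$.

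### 2.3 Reduction to the linear model

Let $\phi_1,\phi_2,\dots$ enumerate the functions $\cos(q_1u+q_2z)$ and $\sin(q_1u+q_2z)$ with rational $q_1,q_2$, each divided by $(1+|q_1|+|q_2|)^2$. Put
$$\Psi_k=\Big\{\sum_{j\le k}x_j\phi_j:\ |x|_1\le k\Big\}.$$
Functions in $\Psi_k$ and their partial derivatives up to order two are bounded by $k$.

Set $m=\lceil n\sqrt r\rceil$, $N=n-2m$ and $k=\lceil\log(1/r)\rceil$. Split the sample into three blocks of sizes $m$, $m$ and $N$. Let $\hat U_i$ be the fraction of responses in the block of $i$ that do not exceed $Y_i$, that is, the normalized rank of $Y_i$.

**Step 1 (initial estimator).** On the first block compute RankLasso with $\lambda=r^{1/8}/\sqrt{p_0}$ and normalize it:
$$\hat\theta\in\arg\min_\theta\ \frac1{2m}\sum_i\big(\hat U_i-\tfrac12-\theta'X_i\big)^2+\lambda|\theta|_1,\qquad b=\frac{\hat\theta}{\big(m^{-1}\sum_i(\hat\theta'X_i)^2\big)^{1/2}}. \tag{5}$$
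In the other blocks put $V_i=b'X_i$.

**Step 2 (score function).** On the second block find a maximizer $\hat\psi$ over $\Psi_k$ of
$$\hat M(\psi)=\frac1m\sum_i\big[2V_i\psi(\hat U_i,V_i)-2\dot\psi(\hat U_i,V_i)-\psi^2(\hat U_i,V_i)\big].$$
Put $\hat{\mathcal I}=\hat M(\hat\psi)$.

**Step 3 (pseudo-response).** On the third block compute, with $\psi=\hat\psi$,
$$y_i=\psi(\hat U_i,V_i)-d\,V_i,\qquad d=\frac1N\sum_i\dot\psi(\hat U_i,V_i),\qquad \bar y=\sqrt N\,\frac{y}{|y|}. \tag{6}$$

**Step 4 (randomization).** Independently draw $s$ and $t$ uniform on $[1/k,2/k]$, a vector $\xi\sim N(0,I_N)$ and a uniformly distributed orthogonal $N\times N$ matrix $O$. With $X$ the design matrix of the third block, return
$$X^*=OX,\qquad Y^*=Oy^\sharp,\qquad\text{where } y^\sharp=e^{s}\big(e^{-t}\bar y+\sqrt{1-e^{-2t}}\,\xi\big). \tag{7}$$

If a denominator vanishes, the output is arbitrary. Step 2 is a concave quadratic program in $O(\log n)$ variables, and the whole procedure needs polynomially many arithmetic operations. The rotation can be skipped if the method applied afterwards depends only on the Gram matrix of $(X^*,Y^*)$.

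**Theorem 1.** *Suppose that Assumptions 1 and 2 are satisfied and $r_n\to0$. Then $N/n\to1$, and there are numbers $\rho_n\in(0,1]$, not depending on $(\beta,H)$, such that $\rho_n^2\to1/(1+\mathcal I^{-1})$ and*
$$\sup_{(\beta,H)\in\Theta_n}d_{TV}\big(\mathrm{Law}(X^*,Y^*),\,L_N(\beta,H,\pi_n)\big)\to0 .$$
*Here $\pi_n$ is the law of $a=\rho_ne^{s-t}$ and $\sigma=(e^{2s}-a^2)^{1/2}$. In particular, $a^2+\sigma^2\to1$ and $a^2/\sigma^2\to\mathcal I$ uniformly on the support of $\pi_n$.*

*Moreover, uniformly over $\Theta_n$ and in probability, $|b-\beta|_H\to0$, $\hat{\mathcal I}\to\mathcal I$, and the conditional law of $(X^*,Y^*)$ given the first two blocks is close to $L_N(\beta,H,\pi_n)$.*

The theorem covers discrete responses, discontinuous links and errors without moments. If $\mathcal I=\infty$, the noise level tends to zero. The procedure is the same for all links and noise distributions, but we do not claim that the convergence is uniform over them. The tuning constants were chosen to keep the proof simple.

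### 2.4 Consequences for model selection

The first corollary is immediate from the definition of the total variation distance.

**Corollary 1.** *Under the assumptions of Theorem 1, apply any procedure to $(X^*,Y^*)$ and evaluate it by any loss with values in $[0,1]$ that depends on the decision and on $(\beta,H)$. Its risk differs from its risk under $L_N(\beta,H,\pi_n)$ by $o(1)$, uniformly over procedures, losses and $\Theta_n$.*

This applies to the false discovery rate, the power and the probability of selecting exactly $T$. For example, the knockoff+ filter at level $q$ has false discovery rate at most $q$ in every Gaussian linear model with a full-rank design and $N\ge2p$ [1, Theorem 2]. So, for $N\ge2p$, it has false discovery rate at most $q+o(1)$ on $(X^*,Y^*)$. Its power is asymptotically the same as in the linear model.

The next corollary shows how $\mathcal I$ enters explicit bounds.

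**Corollary 2.** *Suppose that the assumptions of Theorem 1 are satisfied, $H=I_p$, $\mathcal I<\infty$ and $p\to\infty$. For every $\nu\in(0,1)$ there are polynomial-time rank-based estimators $\hat T$ and $\hat\beta$, not depending on the link or the noise, with the following properties.*

*(a) We have $\mathbb P(\hat T=T)\to1$, provided that*
$$\min_{j\in T}|\beta_j|\ge(1+\nu)\,\frac{\sqrt{2\log p}+\sqrt{2\log p_0}}{\sqrt{n\mathcal I}}.$$

*(b) If $p_0/p\to0$ and $p_0\log p=o(n)$, then with probability tending to one*
$$|\hat\beta-\beta|^2\le(1+\nu)\,\frac{2p_0\log(p/p_0)}{n\mathcal I}.$$

The constant in (b) is the minimax constant of the Gaussian linear model with noise variance $1/\mathcal I$ [24, Theorems 1.2 and 1.3].

### 2.5 Optimality and the reverse reduction

We say that a sequence of randomized maps *attains the ratio* $J\in[0,\infty]$ if the following holds for $H=I_p$. Uniformly in $\beta$, the maps send $n$ observations from (2) to a law close to $L_N(\beta,I_p,\pi_n)$, where $N/n\to1$ and $a^2/\sigma^2\to J$ in $\pi_n$-probability. Here $\pi_n$ is any sequence of mixing laws. The maps may use the responses themselves, the link and the noise distribution.

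**Theorem 2.** *Suppose that Assumption 1 is satisfied and $p_0\ge2$. If some sequence of maps attains the ratio $J$, then $J\le\mathcal I$.*

For smooth models and sparser vectors, the original data can be regenerated from the linear model.

**Theorem 3.** *Suppose that Assumptions 1–3 are satisfied and $\sqrt n\,r_n\to0$. Fix $\alpha\in(0,1)$. There are randomized maps, depending on the link and the noise but not on $(\beta,H,a,\sigma)$, with the following property. If $a_n^2/\sigma_n^2\to\mathcal I$, then uniformly over $\Theta_n$ the image of $L_n(\beta,H,a_n,\sigma_n)$ is close to the law of $\lfloor\alpha n\rfloor$ observations from*
$$Y_i=g(e^s\beta'X_i,\varepsilon_i),\qquad X_i\sim N(0,H). \tag{8}$$
*Here $s$ is one unobserved random variable, uniform on $[0,n^{-1/4}]$.*

In this range, therefore, (1) and (2) are asymptotically equivalent, up to the randomization of the scale parameters and an arbitrarily small fraction of the sample. Lower bounds for the linear model apply to a statistician who knows the link and the noise in (8). Upper bounds for the linear model are attained by one who sees only predictors and ranks.

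### 2.6 Road map to proofs of main results

Fix $b$ and $\psi$. The pseudo-response (6) depends on the predictors only through two Gaussian vectors: the true index $Z=X\beta$ and the standardized part $D$ of $Xb$ that is independent of $Z$. After a uniform rotation, the law of the whole sample is determined by the $3\times3$ Gram matrix of $(Z,D,y^\sharp)$. This removes $p$ and $H$ from the problem.

Three entries of this matrix involve the response. Two of them correspond to $a$ and $\sigma$, and the random variables $s$ and $t$ hide their fluctuations. The third is $D'y^\sharp$. It cannot be treated in that way, since a systematic shift in it changes the direction of the coefficient vector. Without the term $dV_i$ in (6), this entry could be biased by $\sqrt N|b-\beta|_H$ standard deviations. Gaussian integration by parts shows that the term cancels the bias. We integrate conditionally on all responses, so dependence between ranks plays no role.

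## 3 Cauchy errors and sharpness of the growth conditions

We now show that the two ranges in Theorems 1 and 3 are not artefacts of the proofs. Consider
$$Y_i=3\beta'X_i+\varepsilon_i,\qquad X_i\sim N(0,I_p),\qquad\varepsilon_i\ \text{standard Cauchy}. \tag{9}$$
Assumptions 1–3 hold and $\mathcal I=9/2$.

**Theorem 4.** *Consider model (9) with $p_0\ge3$ and $p\ge p_0^3$.*

*(a) If $\liminf r_n>0$, then every attainable ratio satisfies $J<\mathcal I$.*

*(b) If $\liminf\sqrt n\,r_n>0$, then the conclusion of Theorem 3 fails for every $\alpha>5/9$. This remains true if the maps have to work only for $H=I_p$, $a=3$ and $\sigma^2=2$.*

So this example has three regimes, according to the size of $p_0\log p$. Below $\sqrt n$ the two models are equivalent in the sense described above. From $\sqrt n$ up to $o(n)$ the ranks reproduce the linear model with ratio $\mathcal I$, but not conversely. From order $n$ on, no procedure reproduces that linear model.

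# APPENDIX

We argue along an arbitrary sequence $(\beta,H)\in\Theta_n$, which gives uniformity over $\Theta_n$. Constants $c,C>0$ may change from line to line. Symbols without the index $i$, such as $Z,V,Y$, denote vectors over the current block. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|\hat U_i-U_i|=O_P(l^{-1/2})$ in a block of size $l$, for every $F$.

## A Results from Subsections 2.3 and 2.4

The proof of Theorem 1 uses four lemmas, one for each step. The first is a standard Lasso argument.

**Lemma 1.** *Compute (5) from $m$ observations with $\lambda=\Delta/\sqrt{p_0}$, where $\Delta\to0$ and $m\Delta^2/(p_0\log(ep/p_0))\to\infty$. The link and the noise may vary with $n$, provided that $\liminf\gamma>0$. Then $|b-\beta|_H=O_P(\Delta)$.*

*Proof.* Put $K=4/\sqrt\kappa$. Let $\mathcal B$ be the unit ball of the norm
$$\mathsf n(v)=\max\big(|v|_H,\ |v|_1/(K\sqrt{p_0})\big).$$
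For $G\sim N(0,H)$ and $x=\sqrt{2\log(ep/p_0)}$ we have
$$G'v\le x|v|_1+|v|\Big(\sum_j(|G_j|-x)_+^2\Big)^{1/2},\qquad \mathbb E(|G_j|-x)_+^2\le e^{-x^2/2}.$$
Hence
$$w:=\mathbb E\sup_{v\in\mathcal B}G'v\le C\sqrt{p_0\log(ep/p_0)}=o(\Delta\sqrt m).$$

Write the vector $(\hat U_i-1/2)_i$ as $\hat\gamma Z+e$ with $e\perp Z$. Then $\hat\gamma=\gamma+O_P(m^{-1/2})$ and $|e|^2\le m/4$. Given $(Z,Y)$, the vector $X'e$ is centred Gaussian with covariance $|e|^2(H-H\beta\beta'H)\preceq mH/4$. Therefore
$$\mathbb E\sup_{v\in\mathcal B}e'Xv/m\le w/(2\sqrt m)=o(\Delta).$$

Let $v=\hat\theta-\hat\gamma\beta$. Comparing the objective in (5) at $\hat\theta$ and at $\hat\gamma\beta$ gives
$$\frac{|Xv|^2}{2m}\le\frac{e'Xv}m+\lambda(2|v_T|_1-|v|_1)\le\Delta\Big(o_P(1)\,\mathsf n(v)+\frac K2|v|_H-\frac{|v|_1}{\sqrt{p_0}}\Big).$$
If $\mathsf n(v)>|v|_H$, the right-hand side is at most $\Delta\,\mathsf n(v)(o_P(1)-K/2)$. So $\mathsf n(v)=|v|_H$ with probability tending to one.

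Gordon's inequality [10] states that
$$\inf\{|Xv|:v\in\mathcal B,\ |v|_H=1\}\ge\sqrt{m-1}-w-x$$
with probability at least $1-e^{-x^2/2}$, for every $x>0$. Thus, with probability tending to one,
$$|v|_H^2/8\le|Xv|^2/(2m)\le K\Delta|v|_H .$$
Both $|v|_H$ and $|Xv|/\sqrt m$ are therefore $O_P(\Delta)$. Since $m^{-1/2}=o(\Delta)$, we get $|X\hat\theta|/\sqrt m=\hat\gamma+O_P(\Delta)$, and the claim follows. ∎

For the rest of this section we work under the assumptions of Theorem 1. We call a sequence *negligible* if it is $O_P(r^c)$ for some $c>0$. Square roots of negligible sequences are negligible, and so are their products with powers of $k$. The sequences $m^{-1/2}$ and $N^{-1/2}$ are negligible. So is $|b-\beta|_H$, by Lemma 1 with $\Delta=r^{1/8}$.

Let $\psi_k$ maximize $M$ over $\Psi_k$. Define
$$\Sigma(\psi)=\|\psi\|^2-\big(\mathbb EZ_1\psi(U_1,Z_1)\big)^2,$$
and put $\Lambda_n=\Lambda(\psi_k)$ and $\Sigma_n=\Sigma(\psi_k)$. For large $n$ let $\rho_n=\Lambda_n/\sqrt{\Lambda_n^2+\Sigma_n}$.

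**Lemma 2.** *We have $\liminf\Lambda_n>0$, $\rho_n^2\to1/(1+\mathcal I^{-1})$ and $\hat{\mathcal I}\to\mathcal I$ in probability. The differences $\Lambda(\hat\psi)-\Lambda_n$ and $\Sigma(\hat\psi)-\Sigma_n$ are negligible.*

*Proof.* First we show that $M(\psi_k)\to\mathcal I$. Take $\psi\in\mathcal D$ and a positive integer $l$. Multiply $\psi$ by a smooth cutoff that equals one on $[-l,l]^2$, is supported in $(-\pi l,\pi l)^2$ and has gradient bounded uniformly in $l$. Extend the product periodically. Its Fejér means belong to $\bigcup_k\Psi_k$ and converge to it uniformly, together with their first derivatives. Letting $l\to\infty$ and using dominated convergence, we get $\lim_kM(\psi_k)\ge M(\psi)$. Hence $M(\psi_k)\to\mathcal I$.

Since $\Lambda_n\ge M(\psi_k)/2$, we have $\liminf\Lambda_n>0$. Moreover,
$$\Lambda_n^2/\Sigma_n\ge\Lambda_n^2/\|\psi_k\|^2\ge M(\psi_k).$$
If $\mathcal I<\infty$, apply (4) to $\psi_k-x\,l\tanh(z/l)$ with $x=\mathbb EZ_1\psi_k(U_1,Z_1)$, and let $l\to\infty$. As $\Lambda(l\tanh(z/l))\to\mathbb EZ_1^2-1=0$, this gives $\Lambda_n^2\le\mathcal I\,\Sigma_n$. So $\Lambda_n^2/\Sigma_n\to\mathcal I$ in all cases, which yields the limit of $\rho_n^2$.

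Replacing $(\hat U_i,V_i)$ by $(U_i,Z_i)$ changes $\hat M$, uniformly on $\Psi_k$, by at most
$$\frac{Ck^2}m\sum_i(1+|Z_i|)\big(|\hat U_i-U_i|+|V_i-Z_i|\big),$$
which is negligible. After this replacement, $\hat M-M$ is a quadratic polynomial in the coefficients of $\psi$. It has at most $k+k^2$ coefficients, each centred with variance at most $C/m$. Hence $\sup_{\Psi_k}|\hat M-M|$ is negligible, and $\hat{\mathcal I}\to\mathcal I$.

The set $\Psi_k$ is convex, so the first-order condition at $\psi_k$ gives
$$\|\hat\psi-\psi_k\|^2\le M(\psi_k)-M(\hat\psi)\le2\sup_{\Psi_k}|\hat M-M|.$$
The last two claims follow from the definition of $\Sigma$ and the identity $2\Lambda=M+\|\cdot\|^2$. ∎

We now condition on the first two blocks. By Lemmas 1 and 2 it is enough to consider deterministic sequences $b$ and $\psi\in\Psi_k$ for which $\delta=|b-\beta|_H$, $\Lambda(\psi)-\Lambda_n$ and $\Sigma(\psi)-\Sigma_n$ are negligible. In the third block we can write
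$$X=(Z,D,G)A,\qquad V=c_1Z+c_2D,\qquad(c_1-1)^2+c_2^2=\delta^2. \tag{10}$$
Here $A$ is deterministic, $(Z,D,G)$ is a standard Gaussian $N\times p$ matrix whose first two columns are $Z$ and $D$, and $(D,G)$ is independent of $(Z,Y)$. Let $e_1,e_2$ be the Gram–Schmidt orthonormalization of $Z,D$. Let $\Gamma$ be the $2\times2$ Gram matrix of $(Z,D)$.

**Lemma 3.** *There is a standard normal variable $\zeta_0$, independent of $\Gamma$, such that*
$$e_1'\bar y/\sqrt N-\rho_n\qquad\text{and}\qquad e_2'\bar y-\sqrt{1-\rho_n^2}\,\zeta_0$$
*are negligible.*

*Proof.* Define $y^0$ and $d^0$ as in (6), with $Z$ in place of $V$. They are functions of $(Z,Y)$. The variable $\psi(U_1,Z_1)-Z_1\mathbb E\dot\psi(U_1,Z_1)$ has covariance $\Lambda(\psi)$ with $Z_1$ and second moment $\Lambda(\psi)^2+\Sigma(\psi)$. By the bound on $|\hat U_i-U_i|$ and Chebyshev's inequality,
$$e_1'y^0/\sqrt N-\Lambda_n\quad\text{and}\quad|y^0|^2/N-\Lambda_n^2-\Sigma_n\quad\text{are negligible.} \tag{11}$$
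The bounds on the derivatives of $\psi$ give
$$d-d^0=O_P(k\delta),\qquad|y-y^0|=O_P(k\delta\sqrt N). \tag{12}$$
So (11) also holds for $y$, which proves the first claim.

For the second claim put
$$\Xi_i=D_i\big[\psi(\hat U_i,V_i)-\psi(\hat U_i,Z_i)\big]-c_2\dot\psi(\hat U_i,V_i).$$
By (6) and (10),
$$D'(y-y^0)=\sum_i\Xi_i-c_2d\,(|D|^2-N)-(c_1d-d^0)\,D'Z .$$
Given $(Z,Y)$ the ranks are fixed, so the $\Xi_i$ are independent. They are centred, by Gaussian integration by parts in $D_i$. Also $|\Xi_i|\le k|D_i||V_i-Z_i|+k\delta$, so $\mathbb E\Xi_i^2\le Ck^2\delta^2$. Since $|D|^2-N$ and $D'Z$ are $O_P(\sqrt N)$, all three terms on the right are $O_P(k\delta\sqrt N)$. Using (12) and $e_1'D=O_P(1)$, we obtain
$$e_2'(y-y^0)=\frac{D'(y-y^0)-(e_1'D)\,e_1'(y-y^0)}{|D-(e_1'D)e_1|}=O_P(k\delta). \tag{13}$$

Write $y^0-(e_1'y^0)e_1=\ell e$, where $\ell\ge0$ and $e\perp Z$ is a unit vector determined by $(Z,Y)$. By (11), $\ell/\sqrt N-\sqrt{\Sigma_n}$ is negligible. Given $(Z,Y,\Gamma)$, the vector $e_2$ is uniform on the unit sphere of $Z^\perp$. Let $\chi$ be an independent chi variable with $N-1$ degrees of freedom. Then $\zeta_0=\chi\,e_2'e$ is standard normal and independent of $\Gamma$. Furthermore, $e_2'y^0=\ell\zeta_0/\chi$ differs negligibly from $\sqrt{\Sigma_n}\,\zeta_0$. It remains to add (13) and divide by $|y|/\sqrt N$. ∎

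**Lemma 4.** *Let $e_1,e_2$ be deterministic orthonormal vectors, $P=I_N-e_2e_2'$ and $q(t)=\sqrt{1-e^{-2t}}$. Let $\bar y$ and $w$ be deterministic, with $|w|\le k$. Suppose that*
$$|\bar y|^2/N-1,\qquad e_1'\bar y/\sqrt N-\rho_n,\qquad e_2'\bar y-w$$
*are negligible. Then, for $y^\sharp$ defined in (7), the law of*
$$\big(e_1'y^\sharp/\sqrt N,\ \ |Py^\sharp|/\sqrt N,\ \ e_2'y^\sharp\big) \tag{14}$$
*is close to the law of*
$$\big(\rho_ne^{s-t},\ \ e^s,\ \ e^{s-t}w+e^sq(t)\xi_0\big),$$
*where $\xi_0\sim N(0,1)$ is independent of $(s,t)$.*

*Proof.* The first two coordinates of (14) equal $\rho_ne^{s-t+h_1(t)}$ and $e^{s+h_2(t)}$, where
$$e^{h_1(t)}=\frac{e_1'\bar y+e^tq(t)\,e_1'\xi}{\rho_n\sqrt N},$$
$$e^{2h_2(t)}=1+e^{-2t}\Big(\frac{|P\bar y|^2}N-1\Big)+q^2(t)\Big(\frac{|P\xi|^2}N-1\Big)+2e^{-t}q(t)\frac{\bar y'P\xi}N .$$
On $[1/k,2/k]$ we have $q\ge ck^{-1/2}$ and $|q'|\le C\sqrt k$. Also, $\rho_n$ is bounded away from zero. So, on an event determined by $P\xi$ whose probability tends to one, the functions $h_1,h_2$ are well defined, and they and their derivatives are bounded by $r^c$ on this interval. Fix $P\xi$ in this event.

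Put $\tilde s=s+h_2(t)$ and $\tilde t=t+h_2(t)-h_1(t)$. The first two coordinates of (14) are then exactly $\rho_ne^{\tilde s-\tilde t}$ and $e^{\tilde s}$. The map $(s,t)\mapsto(\tilde s,\tilde t)$ is injective, has Jacobian $1+o(1)$ and moves points by $o(1/k)$. Thus $(\tilde s,\tilde t)$ has density at most $(1+o(1))k^2$ and lies in $[1/k,2/k]^2$ with probability $1-o(1)$. Its law is therefore close to the law of $(s,t)$.

The variable $e_2'\xi$ is independent of $P\xi$. So, given also $(s,t)$, the third coordinate of (14) is normal with mean $e^{s-t}e_2'\bar y$ and standard deviation $e^sq(t)\ge ck^{-1/2}$. These two parameters differ negligibly from $e^{\tilde s-\tilde t}w$ and $e^{\tilde s}q(\tilde t)$. The corresponding normal laws are close, uniformly in $(s,t)$. ∎

*Proof of Theorem 1.* We compare two inputs to Step 4. The first is $\bar y$ from (6). The second is
$$\bar y^L=\rho_nZ+\sqrt{1-\rho_n^2}\,\zeta,$$
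where $\zeta\sim N(0,I_N)$ is independent of everything else. For the second input, $(X,y^\sharp)$ has exactly the law $L_N(\beta,H,\pi_n)$, and the rotation preserves this law.

With probability tending to one, both inputs satisfy the conditions of Lemma 4 with $w=\sqrt{1-\rho_n^2}\,\zeta_0$, where $\zeta_0$ is standard normal and independent of $\Gamma$. For the first input this is Lemma 3. For the second we take $\zeta_0=e_2'\zeta$. Apply Lemma 4 conditionally on everything except $(s,t,\xi)$. It shows that the joint laws of $\Gamma$ and (14) for the two inputs are close.

Together, $\Gamma$ and (14) determine the Gram matrix of $(Z,D,y^\sharp)$. Two $N\times3$ matrices with the same Gram matrix differ by an orthogonal left factor. Hence the conditional law of $O(Z,D,y^\sharp)$ given $(Z,D,y^\sharp)$ depends only on this Gram matrix. For both inputs $G$ is independent of $(Z,D,y^\sharp,O)$, so $OG$ is standard Gaussian and independent of $O(Z,D,y^\sharp)$.

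By (10), the two outputs are thus obtained from close laws by the same Markov kernel, so they are close. This proves the conditional statement, and averaging over the first two blocks proves the unconditional one. The remaining claims follow from Lemmas 1 and 2. ∎

*Proof of Corollary 2.* By Theorem 1 we may assume that $(X^*,Y^*)$ follows (1), with $(a,\sigma)$ in the support of $\pi_n$, independently of $(b,\hat{\mathcal I})$. Put $\hat\sigma^2=1/(1+\hat{\mathcal I})$ and $\hat a^2=1-\hat\sigma^2$. Then $\hat a/a\to1$ and $\hat\sigma/\sigma\to1$ in probability.

(a) We use a two-step selector similar to that of [20]. Let $x_j$ be the $j$-th column of $X^*$ and
$$W_j=\hat ab_j+x_j'(Y^*-\hat aX^*b)/|x_j|^2.$$
Given $(x_j,b,\hat a)$, the variable $W_j$ is normal with mean $a\beta_j$ and variance at most $(\sigma^2+|a\beta-\hat ab|^2)/|x_j|^2$. Since $\log p\le nr=o(n)$, we have $\min_j|x_j|^2/N\to1$ in probability. So all these variances are at most $(1+o_P(1))a^2/(n\mathcal I)$. Define
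$$\hat T=\Big\{j:\ |W_j|>(1+\nu/2)\,\hat a\sqrt{2\log p/(n\hat{\mathcal I})}\Big\}.$$
The Gaussian tail bound, summed separately over $j\notin T$ and $j\in T$, gives the claim.

(b) We use [24, Theorem 1.2], which states the following. Suppose that the design has i.i.d. $N(0,1/N)$ entries, the errors are $N(0,\sigma^2)$, $p_0/p\to0$ and $p_0\log p=o(N)$. Fix $x,q\in(0,1)$. Then SLOPE with weights $\sigma(1+x)\Phi^{-1}(1-jq/(2p))$ has squared error at most $(1+3x)\,2\sigma^2p_0\log(p/p_0)$ with probability tending to one, uniformly over $p_0$-sparse vectors.

Apply SLOPE to $(X^*/\sqrt N,Y^*)$, with $\sigma(1+x)$ replaced by $\hat\sigma(1+x_0)$ and $x_0$ uniform on $[\nu/8,\nu/4]$. With probability tending to one, the resulting value $x=(1+x_0)\hat\sigma/\sigma-1$ has a bounded conditional density on $(0,0.3\nu)$. By dominated convergence in $x$, the failure probability tends to zero. The coefficient vector is $\sqrt N a\beta$. Normalizing the estimator to unit length increases its relative error by a factor of at most $1+o(1)$, which proves (b). ∎

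## B Results from Subsection 2.5

Let $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity. It is multiplicative over products and uniformly continuous in total variation. It does not decrease under Markov kernels, and it is upper semicontinuous under weak convergence.

**Lemma 5.** *Let $P_\vartheta$ be the law of one observation from (2) with $H=I_p$ and $\beta=(\cos\vartheta,\sin\vartheta,0,\dots,0)'$. If $\mathcal I<\infty$, then $\mathcal A(P_0,P_\vartheta)\ge1-\mathcal I\vartheta^2/8$.*

*Proof.* We may take $p=2$ and observe $U_1$ instead of $Y_1$. Let $D_1\sim N(0,1)$ be independent of $(Z_1,U_1)$. For a bounded smooth function $\varphi$ with bounded derivatives,
$$\int\varphi\,dP_\vartheta=\mathbb E\,\varphi(Z_1\cos\vartheta-D_1\sin\vartheta,\ Z_1\sin\vartheta+D_1\cos\vartheta,\ U_1).$$
The derivative at $\vartheta=0$ is $\mathbb E[Z_1\partial_2\varphi-D_1\partial_1\varphi]$. It equals $\Lambda(\psi)$ for
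$$\psi(u,z)=\mathbb E\,D_1\varphi(z,D_1,u)=\mathbb E\,\partial_2\varphi(z,D_1,u).$$
By (4) and the Cauchy–Schwarz inequality, its square is at most $\mathcal I\int\varphi^2dP_0$. Rotating the first two arguments of $\varphi$ gives the corresponding bound at every $\vartheta$.

Let $(\varphi_l)$ be a finite partition of unity by positive functions of this kind, and put $p_l(\vartheta)=\int\varphi_l\,dP_\vartheta$. At a fixed $\vartheta$ apply the bound to $\varphi=\sum_l(p_l'/p_l)\varphi_l$. By Jensen's inequality $\int\varphi^2dP_\vartheta\le\sum_l(p_l')^2/p_l$, so $\sum_l(p_l')^2/p_l\le\mathcal I$. Integration in $\vartheta$ yields
$$\sum_l\big(\sqrt{p_l(\vartheta)}-\sqrt{p_l(0)}\big)^2\le\mathcal I\vartheta^2/4.$$
Such partitions approximate every finite measurable partition in $L^1(P_0+P_\vartheta)$. So the supremum of the left-hand side is $2-2\mathcal A(P_0,P_\vartheta)$. ∎

*Proof of Theorem 2.* Assume that $\mathcal I<\infty$ and compare $\vartheta=0$ with $\vartheta=n^{-1/2}$. By Lemma 5 the affinity of the two samples is at least $e^{-\mathcal I/8}-o(1)$.

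In the output, regress the response on the first two predictors. The $t$-statistic of the second predictor converges in law to $N(0,1)$ and to $N(\sqrt J,1)$, respectively. If $J=\infty$, it diverges in the second case. So the affinity of the outputs is at most $e^{-J/8}+o(1)$. Hence $J\le\mathcal I$. ∎

*Proof of Theorem 3.* In this proof let $N=\lfloor\alpha n\rfloor$, $m=\lfloor(1-\alpha)n/2\rfloor$ and $n_1=n-m$. Define $\Delta$ by $\Delta^4=r/\sqrt n$. Then $n\Delta^4\to0$ and $\Delta^2/r\to\infty$.

Compute $b$ from $m$ observations as in Lemma 1. In the linear model $\gamma=a/(2\sqrt{\pi(a^2+\sigma^2)})$ is bounded away from zero, so $|b-\beta|_H=O_P(\Delta)$. Draw $s_0$ uniformly from $[0,n^{-1/4}]$. Denote the remaining $n_1$ observations by $(X,Y^L)$, put $V=e^{s_0}Xb$, and condition on $(b,s_0)$.

Regressing the true index on $V$ in the population, we can write
$$e^sZ=V+\tau D,\qquad X=(V,D,G)A .$$
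Here $A$ is deterministic and $(D,G)$ is standard Gaussian and independent of $V$. We have $\tau=O_P(\Delta)$, and
$$s-s_0=\log(b'Hb/\beta'Hb)=O_P(\Delta)$$
depends only on $b$. Since $\Delta=o(n^{-1/4})$, the unconditional law of $s$ is close to the uniform law on $[0,n^{-1/4}]$. It therefore suffices to generate (8) with this $s$.

*The law of $D$.* Put $a_1=ae^{-s}$, $\sigma_1^2=\sigma^2+a_1^2\tau^2$ and $S^L=a_1(Y^L-a_1V)/\sigma_1^2$. Given $(V,Y^L)$,
$$D\sim N\big(\tau S^L,\ (1-\tau^2a_1^2/\sigma_1^2)I_{n_1}\big).$$
Define $\hat S$ like $S^L$, using the least squares estimates of $a_1$ and $\sigma_1^2$ from the regression of $Y^L$ on $V$. Their relative errors are $O_P(n^{-1/2})$. Hence
$$\hat S\perp V,\qquad|\hat S-S^L|=O_P(1),\qquad|\hat S|^2/n_1\to\mathcal I\ \text{ in probability}.$$
At a total variation cost of $O_P(\tau+\sqrt n\,\tau^2)=o_P(1)$, we may thus assume that $D\sim N(\tau\hat S,I_{n_1})$ given $(V,Y^L)$.

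*The map.* For $i\le N$ draw $Y_i$ independently from $f(\cdot|V_i)$, and put $S_i=S(Y_i,V_i)$. The score has conditional mean zero, so $\sum_{i\le N}S_iV_i=O_P(\sqrt n)$. Also $\sum_{i\le N}S_i^2=N(\mathcal I+o_P(1))$. With probability tending to one, it follows that
$$|\hat S|^2-\sum_{i\le N}S_i^2\ \ge\ cn\ \ge\ \Big(\sum_{i\le N}S_iV_i\Big)^2\Big/\sum_{i>N}V_i^2 .$$
On this event we can extend $(S_i)_{i\le N}$ to a vector $\bar S\in\mathbb R^{n_1}$ with $\bar S\perp V$ and $|\bar S|=|\hat S|$. Let $O$ be the reflection in the hyperplane orthogonal to $\hat S-\bar S$, or the identity if $\hat S=\bar S$. It fixes $V$ and maps $\hat S$ to $\bar S$. The output consists of the first $N$ rows of $OX=(V,OD,OG)A$ and the responses $Y_1,\dots,Y_N$.

*The law of the output.* The matrix $OG$ is standard Gaussian and independent of $(V,Y,OD)$. Up to a total variation error $o(1)$, the triples $(V_i,Y_i,(OD)_i)$, $i\le N$, are i.i.d. Given $V_i=v$, the last two coordinates have density
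$$f(y|v)\,\phi\big(x-\tau S(y,v)\big),$$
where $\phi$ is the standard normal density. In model (8) the corresponding density is $f(y|v+\tau x)\,\phi(x)$.

The square roots of both densities are within $C\tau^2e^{C|v|}$, in $L^2(\mu\otimes dx)$, of
$$\big(1+\tfrac\tau2xS(y,v)\big)\sqrt{f(y|v)\phi(x)}.$$
For the second density this is the second inequality of Assumption 3. For the first it follows from the fourth moment bound and the Taylor estimate
$$\big\|\sqrt{\phi(x-h)}-(1+hx/2)\sqrt{\phi(x)}\big\|_{L^2(dx)}\le Ch^2.$$
After integration over $v$, the squared Hellinger distance between the two samples is at most $CN\tau^4=o_P(1)$. ∎

## C Results from Section 3

In both parts of Theorem 4 we have $p\to\infty$. Put $l=p_0-2$. Let $\omega\in\mathbb R^{p-2}$ have $l$ coordinates equal to $l^{-1/2}$, at uniformly random positions, and zeros elsewhere. The next lemma is a version of the second moment argument of [15].

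**Lemma 6.** *Let $(W,D)$ be a random pair with $D\sim N(0,1)$. Suppose that the chi-square divergence $\chi^2$ of its law from the product of its marginals is at most $r/12$. Let $P_\omega$ be the law of*
$$\big(W,\ D\omega+(I-\omega\omega')G\big),$$
*where $G\sim N(0,I_{p-2})$ is independent of $(W,D)$, and let $Q$ be the law of $(W,G)$. If $p_0\ge3$, $p\ge p_0^3$ and $p\to\infty$, then $\mathbb E_\omega P_\omega^{\otimes n}$ is close to $Q^{\otimes n}$.*

*Proof.* Expand the density of $(W,D)$ with respect to the product of its marginals in Hermite polynomials of $D$. For two values $\omega,\tilde\omega$ this gives
$$\int\frac{dP_\omega}{dQ}\frac{dP_{\tilde\omega}}{dQ}\,dQ=1+\sum_{j\ge1}\lambda_j(\omega'\tilde\omega)^j\le1+\chi^2\,\omega'\tilde\omega,$$
where $\lambda_j\ge0$ and $\sum_j\lambda_j=\chi^2$.

For independent $\omega,\tilde\omega$ the variable $l\,\omega'\tilde\omega$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $l$ and $l/(p-2)$ [12, Theorem 4]. Since $l\ge p_0/3$ and $nr\le p_0\log p$, we have $n\chi^2/l\le\frac14\log p$. So the second moment of the likelihood ratio of the mixture is at most
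$$\mathbb E\,e^{n\chi^2\omega'\tilde\omega}\le\exp\Big(\frac{l^2p^{1/4}}{p-2}\Big)\to1,$$
because $l^2\le p^{2/3}$. ∎

*Proof of Theorem 4.* Let $f$ be the Cauchy density. We use the vectors
$$\beta=\big(\sqrt{1-\delta^2}\cos\vartheta,\ \sqrt{1-\delta^2}\sin\vartheta,\ \delta\omega'\big)'.$$
In Lemma 6, $W$ consists of the response and the first two predictors, and $D$ is the projection of the other predictors on $\omega$.

(a) Since $|(\log f)'|\le1$, the divergence in Lemma 6 satisfies
$$1+\chi^2\le\mathbb Ee^{6\delta|D|}\big/\big(\mathbb Ee^{-3\delta|D|}\big)^2.$$
So we can fix $\delta>0$ such that $\chi^2\le r_n/12$ for large $n$. After averaging over $\omega$, the data are then close to a sample from the single index model of Lemma 5 with link $3\sqrt{1-\delta^2}\,z+\varepsilon$ and errors $\varepsilon_i+3\delta D_i$.

Stam's inequality states that the reciprocal of the location Fisher information is superadditive for independent summands, strictly unless both are Gaussian [3]. For the two summands here the reciprocals are $2$ and $9\delta^2$. So the information of the new model satisfies
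$$\mathcal I_\delta<\frac{9(1-\delta^2)}{2+9\delta^2}=\frac{1-\delta^2}{\mathcal I^{-1}+\delta^2}.$$

Suppose that the ratio $J$ is attained. For every $\omega$, the regression of the output on its first two predictors has limiting signal-to-noise ratio
$$J_\delta=\frac{1-\delta^2}{J^{-1}+\delta^2}.$$
Repeating the proof of Theorem 2 for the laws averaged over $\omega$, we get $J_\delta\le\mathcal I_\delta$. Hence $J<\mathcal I$.

(b) Take $\vartheta=0$ and compare $\delta=0$ with $\delta^2=h/\sqrt n$. In the linear model with $a=3$ and $\sigma^2=2$, the divergence in Lemma 6 equals $9\delta^2/2$. It is at most $r_n/12$ for large $n$ if the constant $h>0$ is small. After averaging over $\omega$, the input is close to a sample from
$$Y_i=3\sqrt{1-\delta^2}\,X_{i1}+\sqrt{2+9\delta^2}\,\zeta_i .$$
The Fisher information of this Gaussian family with respect to $\delta^2$, at zero, is $9/8+81/8=45/4$. So the affinity of the two inputs tends to $\exp(-45h^2/32)$.

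Suppose that the maps of Theorem 3 exist. Up to a vanishing total variation error, their output consists of $N=\lfloor\alpha n\rfloor$ observations with
$$Y_i=cX_{i1}+\tilde\varepsilon_i,\qquad c=3e^s\sqrt{1-\delta^2},\qquad\tilde\varepsilon_i=\varepsilon_i+3e^s\delta D_i.$$
Condition on $(s,\omega)$ and let $\hat c$ be the median of the ratios $Y_i/X_{i1}$. The variables $\tilde\varepsilon_i/X_{i1}$ are symmetric, and their density is bounded below near zero, uniformly in $n$. Hence $\hat c-c=O_P(n^{-1/2})$.

Let $\varphi=f''/f$. This function and its derivatives are bounded. A direct calculation gives $\varphi(\tan x)=-\cos2x-\cos4x$, and $\arctan\varepsilon_1$ is uniform. Therefore
$$\mathbb E\varphi(\varepsilon_1)=0,\qquad\mathbb E\varphi''(\varepsilon_1)=\mathbb E\varphi^2(\varepsilon_1)=1,\qquad\mathbb E\varphi(\tilde\varepsilon_1)=\tfrac92\delta^2(1+o(1)).$$
The variable $X_{i1}$ is centred and independent of $\tilde\varepsilon_i$, so Taylor's formula yields
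$$\sum_i\varphi(Y_i-\hat cX_{i1})=\sum_i\varphi(\tilde\varepsilon_i)+O_P(1).$$
Divided by $\sqrt N$, this statistic converges in law to $N(0,1)$ when $\delta=0$, and to $N(9h\sqrt\alpha/2,1)$ when $\delta^2=h/\sqrt n$. So the affinity of the two outputs is at most $\exp(-81\alpha h^2/32)+o(1)$. It cannot be smaller than the affinity of the inputs, which forces $\alpha\le5/9$. ∎
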